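# A Threshold of ln n · ln K for Coalition Structure Generation in Skill Games

Claude

*Autonomous unpublished manuscript*

We study the complete set packing problem that arises in weighted coalitional skill games, where $n$ players holding $K$ skills are divided into coalitions and each coalition earns the rewards of the tasks it can perform. We give a deterministic polynomial-time algorithm with approximation ratio $(1+o(1))\ln n\ln K$ as $n,K\to\infty$. Our main result is that this is optimal, including the leading constant, unless P = NP. For every $\varepsilon>0$, the ratio $(1-\varepsilon)\ln n\ln K$ is NP-hard to achieve, even with unit rewards and with the numbers of skills and tasks bounded by a polynomial in $n$ whose degree depends on $\varepsilon$. We also show that the worst-case gap of the LP relaxation is of order $\ln n\ln K$, and that keeping polynomially many variables binary does not change this order.

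*Key words:* Set Packing Problem; Coalition Structure Generation; Coalitional Skill Games; Hardness of Approximation; Integrality Gap.

## 1. Introduction and Literature Review

### 1.1. The Complete Set Packing Problem (CSPP)

Let $\mathcal N=\{1,\dots,n\}$, and let every nonempty $S\subseteq\mathcal N$ have a payoff $v(S)$. The CSPP asks for disjoint subsets with the largest total payoff:

$$f^*_{IP}=\max\Big\{\sum_S v(S)x_S\ :\ \sum_{S\ni i}x_S\le 1\ \ \forall i\in\mathcal N,\quad x_S\in\{0,1\}\Big\}.$$

Replacing the binary constraints by $x_S\ge0$ gives the LP relaxation, with value $f^*_{LP}$. Nguyen [13] builds packings from the support of an LP solution and certifies their quality against $f^*_{LP}$. He also proposes an MILP relaxation in which only the variables in a chosen set $\mathcal I$ remain binary. We denote its value by $f^*_{MIP}(\mathcal I)$.

On random skill games with up to 200 players, his packings reach about 99.5% of the LP bound. No worst-case guarantee is given. This leaves two questions: what can a fast algorithm guarantee on every skill game, and how reliable are the two relaxations?

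### 1.2. The Optimal Coalition Structure Generation Problem in Skill Games

Skill games were introduced by Bachrach and Rosenschein [4]. There are $n$ players, $K$ skills and $T$ tasks. Skill $k$ is held by the players in a set $H_k\subseteq\mathcal N$. Task $t$ requires a nonempty set $\Phi_t$ of skills and has a rational reward $\omega_t\ge0$. A coalition $S$ *performs* $t$ if it meets $H_k$ for every $k\in\Phi_t$, and

$$v(S)=\sum_{t\,:\,S\text{ performs }t}\omega_t .$$

As in [3, 13], different coalitions may perform the same task. Coalition structure generation is the CSPP for this function $v$. Since $v$ is monotone, every packing extends to a partition of $\mathcal N$ without loss.

### 1.3. Earlier Work on Complexity and Approximation

Bachrach et al. [3] show that the problem is NP-hard, and solve it when the number of tasks and a tree-width parameter are bounded. Aziz and de Keijzer [1] solve games with a bounded number of player types.

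The closest approximation results concern a single task, where the problem is to find the largest number of disjoint set covers. The work of Feige et al. [7] on the domatic number gives the ratio $(1+o(1))\ln K$ in this case. It also excludes $(1-\varepsilon)\ln K$ unless NP has slightly superpolynomial algorithms. To our knowledge, no hardness beyond this single logarithm was known for general skill games.

Inapproximability beyond one logarithm is known for the group Steiner tree problem (Halperin and Krauthgamer [8]; see also [18]). Our reduction does not use those constructions.

### 1.4. Contributions

1. We give an algorithm with ratio $(1+o(1))\ln n\ln K$ as $n,K\to\infty$. It solves no linear program (Theorem 1).

2. We prove that the ratio $(1-\varepsilon)\ln n\ln K$ is NP-hard to achieve for every $\varepsilon>0$ (Theorem 2). In terms of the size $N=n+K+T$, the best polynomial-time ratio is therefore $\Theta(\log^2N)$ unless P = NP.

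3. We determine the worst-case gap of the LP relaxation up to a constant factor, and do the same for the MILP relaxation with $|\mathcal I|\le n^{\ln n}$ (Theorem 3).

Section 2 presents the algorithm and Section 3 proves the hardness result. Section 4 applies the same construction to the relaxations, and Section 5 concludes.

## 2. A Fast Approximation Algorithm for Skill Games

### 2.1. Finding an Upper Bound

Let $\delta_t=\min_{k\in\Phi_t}|H_k|$ and $U=\sum_t\omega_t\delta_t$.

**LEMMA 1.** *For every $\mathcal I$ we have $f^*_{IP}\le f^*_{MIP}(\mathcal I)\le f^*_{LP}\le U$.*

*Proof.* Only the last inequality needs an argument. For each task $t$, choose a required skill with $\delta_t$ holders and pay $\omega_t$ to each holder. Every coalition $S$ then receives at least $v(S)$. The payments therefore form a feasible solution of the LP dual, and their total is $U$. □

### 2.2. Finding Coalition Structures (Lower Bounds)

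Let $L=\max_t|\Phi_t|\le K$ and $\Delta=\max_t\delta_t\le n$. We may assume $\Delta\ge1$. Let $\lambda$ be the least positive integer with $e^\lambda\ge L(\lambda+1)$, so that $\lambda=(1+o(1))\ln L$ as $L\to\infty$.

Task $t$ is served well by a random partition into about $\delta_t/\lambda$ coalitions, as in [7]. Different tasks prefer different numbers of coalitions, so we try them all. Selecting the best scale is a standard device; see, for example, Demaine et al. [5]. For a partition $(S_1,\dots,S_q)$, with empty parts allowed, put

$$\Psi_q=\sum_{t\,:\,\delta_t\ge q\lambda}\omega_t\sum_{j=1}^q\Big(1-\big|\{k\in\Phi_t:H_k\cap S_j=\emptyset\}\big|\Big).$$

**Algorithm 1** Approximation Algorithm for Skill Games

1. For each $q=1,\dots,\lfloor\Delta/\lambda\rfloor$, assign the players one at a time to $q$ coalitions. Choose each assignment to maximise the expectation of $\Psi_q$ when the remaining players are assigned independently and uniformly.
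2. Return the best of these partitions and the partition $\{\mathcal N\}$.

**THEOREM 1.** *Algorithm 1 runs in polynomial time and returns a payoff of at least $U/\big((\lambda+1)(2+\ln\Delta)\big)$. In particular, its ratio against $f^*_{LP}$ is at most $(1+o(1))\ln n\ln K$ as $n,K\to\infty$.*

*Proof.* The conditional expectations are computed term by term. Let $V_q$ be the payoff of the partition found for $q$, and let $V_0=v(\mathcal N)$.

The payoff of a partition is at least $\Psi_q$. If $|H_k|\ge q\lambda$, a random part misses $H_k$ with probability at most $e^{-\lambda}$. Since $1-Le^{-\lambda}\ge\lambda/(\lambda+1)$,

$$V_q\ge\frac{q\lambda}{\lambda+1}\sum_{t:\,\delta_t\ge q\lambda}\omega_t,\qquad V_0=\sum_{t:\,\delta_t\ge1}\omega_t .$$

Consequently,

$$V_0+\sum_{q=1}^{\lfloor\Delta/\lambda\rfloor}\frac{V_q}{q}\ \ge\ \frac{\lambda}{\lambda+1}\sum_{t:\,\delta_t\ge1}\omega_t\Big(1+\Big\lfloor\frac{\delta_t}{\lambda}\Big\rfloor\Big)\ \ge\ \frac{U}{\lambda+1}.$$

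The coefficients on the left sum to at most $2+\ln\Delta$. □

## 3. Matching Hardness of Approximation

Algorithm 1 loses $\ln K$ by grouping players at random, and loses $\ln n$ by serving only one scale. We show that both losses can be forced in the same game.

The game is built from a 3-CNF formula. If the formula is satisfiable, one partition serves all scales at once. If it is not, a coalition needs about $\ln K$ times as many players to perform a task. A coalition of the right size for one scale is then too small for lower scales and wasteful for higher ones.

### 3.1. Two Hard Hypergraphs

A hypergraph has a nonempty multiset of edges, and a *transversal* is a vertex set meeting every edge. For a vertex set $S$, let $\operatorname{miss}(S)$ be the fraction of edges disjoint from $S$. Let the *load* $\ell(S)$ be the average size of the intersection of $S$ with an edge. We call the hypergraph

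- *$(\varepsilon,B)$-random-like* if $\operatorname{miss}(S)\ge e^{-(1+\varepsilon)\ell(S)}$ whenever $\ell(S)\le B$;
- *unsplittable* if $\operatorname{miss}(S)+\operatorname{miss}(S')\ge1/10$ for all disjoint $S,S'$.

We use three published results.

**(F1)** For some $\psi<1$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring is proper on at most a fraction $\psi$ of the edges (Petrank [15], Feige et al. [7]).

**(F2)** If a two-prover game with answer sets of bounded size has value at most a constant below 1, its $r$-fold parallel repetition has value $2^{-\Omega(r)}$ (Raz [16]).

**(F3)** It is NP-hard to distinguish 2-colourable 4-uniform hypergraphs from those in which every 2-colouring leaves at least $1/10$ of the edges monochromatic (Håstad [9]).

The hypergraph $\mathcal P$ below is a variant of the constructions of Feige [6] and Feige et al. [7].

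**LEMMA 2.** *Let $0<\varepsilon\le1/2$ and $B\ge1$. There are an integer $a$ and a polynomial-time map from 3-CNF formulas to pairs consisting of an $a$-uniform hypergraph $\mathcal P$ and a 4-uniform hypergraph $\mathcal Q$, such that:*

*(a) if the formula is satisfiable, $\mathcal P$ has $a$ disjoint transversals and $\mathcal Q$ has two;*

*(b) otherwise, $\mathcal P$ is $(\varepsilon,B)$-random-like and $\mathcal Q$ is unsplittable.*

*Proof.* Take $\mathcal Q$ from (F3). The classes of a proper 2-colouring are transversals. If $S$ and $S'$ are disjoint, colour the vertices by membership of $S$. Every monochromatic edge then misses $S$ or $S'$. This proves both claims about $\mathcal Q$.

For $\mathcal P$, take a graph $(V,E)$ from (F1) and a constant $r$, to be fixed below. A *label* $\chi$ of $\mathbf e\in E^r$ assigns, separately for each $i$, two different colours from $[3]$ to the ends of $e_i$. For $\mathbf w\in V^r$, write $\mathbf e\sim\mathbf w$ if each $w_i$ is an end of $e_i$. In that case $\chi$ induces a vector $\chi|_{\mathbf w}\in[3]^r$.

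Consider the game in which $\mathbf w$ is chosen uniformly and then $\mathbf e\sim\mathbf w$ is chosen uniformly. One prover receives $\mathbf e$ and answers a label $\chi$. The other receives $\mathbf w$ and answers $\beta\in[3]^r$. They win if $\chi|_{\mathbf w}=\beta$. For an unsatisfiable formula and $r=1$, the value is at most $(1+\psi)/2$. By (F2), a constant $r$ brings the value below any prescribed $\sigma>0$.

The vertices of $\mathcal P$ are the pairs $(\mathbf e,\chi)$. To generate an edge, choose $\mathbf w$ uniformly, and choose a uniform $\mathbf e_\beta\sim\mathbf w$ independently for each $\beta\in[3]^r$. The edge is

$$\{(\mathbf e_\beta,\chi):\ \beta\in[3]^r,\ \chi|_{\mathbf w}=\beta\}.$$

It has $a=6^r$ vertices. We list one edge for each of the $|V|^r5^{r3^r}$ outcomes.

Suppose the graph has a proper 3-colouring. For each $r$-tuple $\pi$ of permutations of $[3]$, label every $\mathbf e$ by this colouring, permuted by $\pi_i$ in coordinate $i$. Each $\pi$ gives a transversal. The $6^r$ transversals are disjoint, because a permutation of $[3]$ is determined by two of its values.

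Now suppose the formula is unsatisfiable, and let $S$ have load $\ell\le B$. Put $S(\mathbf e)=\{\chi:(\mathbf e,\chi)\in S\}$. Let $p_{\mathbf w\beta}$ be the probability, over $\mathbf e\sim\mathbf w$, that some $\chi\in S(\mathbf e)$ has $\chi|_{\mathbf w}=\beta$. Then

$$\mathbb E_{\mathbf e}|S(\mathbf e)|=\ell,\qquad \mathbb E_{\mathbf w}\sum_\beta p_{\mathbf w\beta}\le\ell,\qquad \operatorname{miss}(S)=\mathbb E_{\mathbf w}\prod_\beta(1-p_{\mathbf w\beta}).$$

Let the first prover answer a random member of $S(\mathbf e)$, or any label if this set is empty. Let the second answer a $\beta$ maximising $p_{\mathbf w\beta}$. Since $\Pr[|S(\mathbf e)|>h]\le B/h$, for every $h>0$ we get

$$\sigma\ge\frac1h\Big(\mathbb E_{\mathbf w}\max_\beta p_{\mathbf w\beta}-\frac Bh\Big).$$

Taking $h=\sqrt{B/\sigma}$ gives $\mathbb E_{\mathbf w}\max_\beta p_{\mathbf w\beta}\le2\sqrt{B\sigma}$. The maximum therefore exceeds $\varepsilon/2$ with probability at most $4\sqrt{B\sigma}/\varepsilon$. Using $1-p\ge e^{-p-p^2}$ for $0\le p\le1/2$, and then Jensen's inequality,

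$$\operatorname{miss}(S)\ge e^{-(1+\varepsilon/2)\ell}-4\sqrt{B\sigma}/\varepsilon .$$

Choose $\sigma$ so that the subtracted term is at most $e^{-2B}\varepsilon^2/2$. The right-hand side is then at least $e^{-(1+\varepsilon)\ell}$ whenever $\varepsilon\le\ell\le B$. If $\ell<\varepsilon$, we have directly $\operatorname{miss}(S)\ge1-\ell\ge e^{-(1+\varepsilon)\ell}$. □

### 3.2. Hitting Sets for Rectangles

A *rectangle* is a set $R_1\times\dots\times R_s\subseteq\Omega^s$. The skills of a task will be indexed by a set of points that meets all sufficiently dense rectangles. Linial et al. [11] construct such sets from hashing and expander walks, with size polynomial in the inverse density. The sharp constant requires nearly linear dependence, which we obtain for rectangles with no very thin side. We use two further results.

**(F4)** For $0<\eta\le 1/2$, one can construct a list of $(s|\Omega|)^{O(1)}\exp(O(\ln^{3/2}(1/\eta)))$ points of $\Omega^s$, in time polynomial in this bound, such that the fraction of the list in any rectangle is within $\eta$ of the rectangle's density (Lu [12]).

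**(F5)** For $1\le b\le\nu$, one can construct in time polynomial in $\nu$ a graph on $\nu$ vertices in which any two disjoint sets of $b$ vertices are joined by an edge, and whose maximum degree is $O\big((\nu/b)\,2^{(\log\log\nu)^{O(1)}}\big)$ (Nisan and Ta-Shma [14], building on Wigderson and Zuckerman [17]).

**LEMMA 3.** *There is an absolute constant $c_0\ge1$ with the following property. Fix $0<\varepsilon\le1/2$, let $W$ be a sufficiently large integer, and let $s\ge2$ and $s|\Omega|\le e^W$. In time $e^{O(W)}$ one can construct $X_s\subseteq\Omega^s$ with*

$$|X_s|\le(s|\Omega|)^{c_0}e^{(1+2\varepsilon)W}$$

*that meets every rectangle satisfying $|R_i|\ge e^{-u_i}|\Omega|$ for some numbers $u_i\in[0,W^{1/6}]$ with $\sum_iu_i\le W$.*

*Proof.* Let $J$ be the power of two in $[W^{2/5},2W^{2/5})$, and put $w=(1+\varepsilon)W/J\le2W^{3/5}$. Affine maps over a binary field give a pairwise independent family of at most $(2sJ)^2$ maps $h:[s]\to[J]$.

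Apply (F4) with $\eta=e^{-w}/2$ to obtain a list $Y$. Repeat the list if necessary so that $|Y|\ge8e^w$. Since $w^{3/2}=o(W)$, we have $|Y|\le(s|\Omega|)^{O(1)}e^{o(W)}$. Apply (F5) on the entries of $Y$ with $b=\lfloor e^{-w}|Y|/4\rfloor$, and add a loop at every vertex. The maximum degree is at most $\exp(w+(\ln W)^{O(1)})$.

For every $h$ and every walk $y^1,\dots,y^J$ in this graph, include in $X_s$ the point whose $i$th coordinate is the $i$th coordinate of $y^{h(i)}$. The bounds on size and time follow from $Jw=(1+\varepsilon)W$ and $J(\ln W)^{O(1)}=o(W)$.

Consider a rectangle as in the statement. For random $h$, each sum $\sum_{i:h(i)=j}u_i$ has mean at most $W/J$ and variance at most $W^{7/6}/J$. By Chebyshev's inequality, the probability that any of the $J$ sums exceeds $w$ is at most $\varepsilon^{-2}J^2W^{-5/6}<1$. Fix $h$ for which none does.

Let $Y_j$ consist of the entries $y$ of $Y$ with $y_i\in R_i$ whenever $h(i)=j$. By (F4), $|Y_j|\ge e^{-w}|Y|/2\ge2b$.

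We claim that at least $b$ members of $Y_j$ are endpoints of walks passing through $Y_1,\dots,Y_j$ in order. This holds for $j=1$. If it holds for $j$, then (F5) and the loops imply that fewer than $b$ vertices have no neighbour among these endpoints. So it holds for $j+1$. A walk through all of $Y_1,\dots,Y_J$ gives a point of $X_s$ in the rectangle. □

### 3.3. Constructing the Game

Fix an integer $a\ge1$, a real $B>0$, and $\varepsilon\le1/2$ with $1/\varepsilon$ a positive integer. Let $\mathcal P$ be $a$-uniform and let the edges of $\mathcal Q$ have size at most 4. Let $m$ be a power of 4 such that each hypergraph has at most $m^\varepsilon$ vertices and at most $m^\varepsilon$ edges.

Throughout, $m$ is sufficiently large in terms of $a,B,\varepsilon$. Asymptotic notation refers to $m\to\infty$ and is uniform in the hypergraphs and in the packing considered. Put

$$\kappa=(\log_2m)^{-3},\qquad s_0=\kappa^{-2},\qquad W=C\log_2m,$$

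where $C$ is a fixed integer with $C\ge(c_0(a+2)+4)/\varepsilon$.

**The expander.** The Margulis–Gabber–Galil graph on a set $Z$ of $m$ vertices is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (see [10]). Take its $j$th power, where $j$ is least with $(5\sqrt2/8)^j\le\kappa$. The degree $D=8^j$ satisfies $1/\kappa\le D\le(\log m)^{O(1)}$.

We regard this graph as $mD$ arcs, with each vertex the tail of $D$ arcs and the head of $D$ arcs. If $z'$ is reached from a uniform $z$ by a fixed positive number of random steps, then for all real functions $f,f'$ on $Z$,

$$\big|\mathbb E f(z)f'(z')-\mathbb Ef\,\mathbb Ef'\big|\le\kappa\sqrt{\mathbb Ef^2\,\mathbb Ef'^2}.\tag{1}$$

**Teams and players.** A *team* is a pair $c=(\alpha,z)\in[a]\times Z$. Teams index the intended coalitions. From now on a *walk* $\tau$ has $a-1$ arcs and vertices $z_1,\dots,z_a$. Its teams are the $a$ pairs $(\alpha,z_\alpha)$, and we write $c\in\tau$ for these. The number of walks is $M=mD^{a-1}$, a power of two.

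The players are the vertices of the following disjoint hypergraphs:

- a copy $\mathcal P_\tau$ of $\mathcal P$ for each walk $\tau$;
- a copy $\mathcal Q_{\alpha,e}$ of $\mathcal Q$ for each $\alpha\in[a]$ and each arc $e$.

**Probes and blocks.** A *probe* of team $(\alpha,z)$ is generated by choosing one of the $2D$ arc ends at $z$ uniformly, and then a uniform edge of the corresponding copy $\mathcal Q_{\alpha,e}$.

A *block* of $\tau$ is a random set of players. With probability $1-\varepsilon$ it is a uniform edge of $\mathcal P_\tau$. With probability $\varepsilon$ it is the union of independent probes of the $a$ teams of $\tau$. We write it as $\operatorname{block}(\tau,\xi)$, where $\xi$ is uniform in a set $\Omega$ of size

$$|\Omega|=\varepsilon^{-1}|E(\mathcal P)|\,\big(2D|E(\mathcal Q)|\big)^a\le m^{a+1}.$$

The copies of $\mathcal P$ supply the sharp constant. The probes make it rare for a small coalition to meet every block of a walk.

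**Tasks and skills.** Identify the walks with the field $\mathbb F_M$, and fix distinct $\zeta_1,\dots,\zeta_m\in\mathbb F_M$. For each integer *scale* $s\in[s_0,m]$ and each $(p,p')\in\mathbb F_M^2$, create a task with reward $1/(sM)^2$ and walks $\tau_i=p+\zeta_ip'$, for $i=1,\dots,s$.

For every point $(\xi_1,\dots,\xi_s)$ in the set $X_s$ of Lemma 3, this task requires a new skill, whose holders are

$$\bigcup_{i=1}^s\operatorname{block}(\tau_i,\xi_i).$$

In a uniformly random task of scale $s$, the walks $\tau_1,\dots,\tau_s$ are uniform and pairwise independent. Moreover,

$$v(S)=\sum_{s=s_0}^m s^{-2}\Pr[S\text{ performs a random task of scale }s].\tag{2}$$

We have $m\le n\le(M+amD)m^\varepsilon$ and $m^2\le T\le mM^2\le m^4$. Together with Lemma 3 and the choice of $C$, this gives

$$m\le n\le m^{1+2\varepsilon},\qquad n\le T\le K\le e^{(1+3\varepsilon)W}.\tag{3}$$

The game is constructed in time polynomial in $m$.

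### 3.4. The Payoff of the Intended Coalitions

Call a coalition *complete* for $c=(\alpha,z)$ if it contains a transversal of $\mathcal P_\tau$ for every $\tau\ni c$, and a transversal of $\mathcal Q_{\alpha,e}$ for every arc $e$ incident with $z$.

**LEMMA 4.** *If $S_c$ is complete for $c$ for every team $c$, then $\sum_cv(S_c)\ge(1-o(1))\,a\ln m$.*

*Proof.* The set $S_c$ meets every block of every walk containing $c$. It therefore performs every task that has such a walk.

For each $\alpha$, the $\alpha$th vertices of the walks of a random task are uniform and pairwise independent. At scale $s$, the expected number of distinct ones is at least $s-\binom s2/m$. By (2),

$$\sum_cv(S_c)\ge a\sum_{s=s_0}^m\Big(\frac1s-\frac1{2m}\Big)\ge a\Big(\ln\frac m{s_0}-\frac12\Big).\qquad\square$$

### 3.5. Bounding the Payoff of Every Packing

In this subsection $\mathcal P$ is $(\varepsilon,B)$-random-like and $\mathcal Q$ is unsplittable. Fix a packing, and let $S$ range over its coalitions.

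Let $d_c(S)$ be the probability that a probe of $c$ meets $S$. A probe has at most four players, so

$$\sum_Sd_c(S)\le4.\tag{4}$$

Call $S$ *small* if $\mathbb E_z\,d_{(\alpha,z)}(S)\le\kappa$ for every $\alpha$, and *large* otherwise. Put $\Lambda=\ln(1/\kappa)$ and

$$g_c(S)=\min\{\Lambda,\,-\ln(1-d_c(S))\},\qquad g_c^*=\max_{S\text{ small}}g_c(S),$$

where an empty maximum is zero.

**LEMMA 5.** *For every $\alpha$ and every $\theta>0$, we have $\Pr_z[g^*_{(\alpha,z)}\ge\theta]\le24e^{-\theta}$.*

*Proof.* Put $\eta=e^{-\theta}$. The claim is immediate unless $\kappa\le\eta\le1/2$. Let $Z'$ be the set of vertices in question, and let $\phi$ be its density. We may assume $\phi>0$. For each $z\in Z'$, choose a small coalition $S_z$ with $d_{(\alpha,z)}(S_z)\ge1-\eta$.

By smallness, the vertices choosing a given $S$ have density $\phi_S\le2\kappa$. By (1), the fraction of arcs $(z,z')$ with both ends in $Z'$ and $S_z\ne S_{z'}$ is at least

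$$(\phi^2-\kappa\phi)-\sum_S(\phi_S^2+\kappa\phi_S)\ge\phi(\phi-4\kappa).$$

In the copy of $\mathcal Q$ on such an arc, the fractions of edges missed by $S_z$ and by $S_{z'}$ sum to at least $1/10$. A uniform arc end at a uniform vertex is a uniform end of a uniform arc. Hence

$$\phi\eta\ \ge\ \mathbb E_z\big[\mathbf 1_{Z'}(z)\big(1-d_{(\alpha,z)}(S_z)\big)\big]\ \ge\ \frac{\phi(\phi-4\kappa)}{20}.$$

Thus $\phi\le20\eta+4\kappa\le24\eta$. □

Let $\ell_\tau(S)$ be the load of $S$ in $\mathcal P_\tau$, and put $G_\tau(S)=\sum_{c\in\tau}g_c(S)$. We measure the strength of a small coalition on a walk by

$$u_\tau(S)=\begin{cases}(1+\varepsilon)\ell_\tau(S)+2\varepsilon\sum_{c\in\tau}d_c(S)&\text{if }\ell_\tau(S)\le B,\\[2pt] \ln(1/\varepsilon)+G_\tau(S)&\text{otherwise.}\end{cases}$$

Define the constant

$$\Gamma=1+9\varepsilon+\frac{\ln(1/\varepsilon)}B+\frac{17}{\sqrt B}.$$

**LEMMA 6.** *The strengths of small coalitions have the following properties.*

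*(a) $0\le u_\tau(S)\le W^{1/6}$.*

*(b) If $d_c(S)<1-\kappa$ for all $c\in\tau$, a block of $\tau$ misses $S$ with probability at least $e^{-u_\tau(S)}$.*

*(c) $\sum_{S\text{ small}}\mathbb E_\tau u_\tau(S)\le\Gamma a$.*

*Proof.* Part (a) holds because $a$, $B$ and $\varepsilon$ are fixed and $\Lambda=O(\log W)$.

For (b), let $f$ be the fraction of edges of $\mathcal P_\tau$ that miss $S$. The probability in question is

$$(1-\varepsilon)f+\varepsilon\prod_{c\in\tau}(1-d_c(S)).$$

If $\ell_\tau(S)>B$, the second term equals $e^{-u_\tau(S)}$. Otherwise, put $d=\min\{1,\sum_{c\in\tau}d_c(S)\}$. The product is at least $1-d$, so the probability is at least

$$f\,(1-\varepsilon d)\ge e^{-(1+\varepsilon)\ell_\tau(S)}e^{-2\varepsilon d}\ge e^{-u_\tau(S)}.$$

For (c), all sums are over small coalitions. Since $d_c(S)\ge1-e^{-g_c(S)}\ge g_c(S)/(1+g_c(S))$, we have

$$g_c(S)\le(1+g_c^*)\,d_c(S).\tag{5}$$

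By (4) and (5), $\sum_Sg_c(S)^2\le4g_c^*(1+g_c^*)$. Lemma 5 now gives, for every $\alpha$,

$$\sum_S\mathbb E_z\,g_{(\alpha,z)}(S)^2\le4\int_0^\infty(1+2\theta)\,24e^{-\theta}\,d\theta=288.\tag{6}$$

By (5), each mean $\mathbb E_z\,g_{(\alpha,z)}(S)$ is at most $(1+\Lambda)\kappa$, and the sum of these means over $S$ is at most $4(1+\Lambda)$. For $\alpha\ne\alpha'$, we combine (1), (6) and the Cauchy–Schwarz inequality to get

$$\sum_S\mathbb E_\tau\big[g_{(\alpha,z_\alpha)}(S)\,g_{(\alpha',z_{\alpha'})}(S)\big]\le4\kappa(1+\Lambda)^2+288\kappa=o(1).$$

It follows that $\mathbb E_\tau\sum_SG_\tau(S)^2\le289a$.

For each $\tau$, the loads $\ell_\tau(S)$ sum to at most $a$. By (4), the coalitions with load at most $B$ contribute at most $(1+9\varepsilon)a$ to $\sum_Su_\tau(S)$. At most $a/B$ coalitions have larger load. By Cauchy–Schwarz, their expected contribution is at most

$$\frac aB\ln\frac1\varepsilon+\sqrt{\frac aB}\,\sqrt{289a}.$$

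The two contributions add up to $\Gamma a$. □

The next lemma sums over all the scales without incurring a factor $\ln m$.

**LEMMA 7.** *If $\mathcal P$ is $(\varepsilon,B)$-random-like and $\mathcal Q$ is unsplittable, then*

$$f^*_{IP}\le\Big(\frac\Gamma{1-\varepsilon}+o(1)\Big)\frac aW .$$

*Proof.* We divide the payoff of the fixed packing into three parts.

*Large coalitions.* By (4) there are at most $4a/\kappa$ of them. By (2), each has payoff at most $2/s_0$. Their total is at most $8a\kappa=o(1/W)$.

*Exceptional coalitions.* Call a small $S$ *exceptional for a task* if $d_c(S)\ge1-\kappa$ for some team $c$ on one of the task's walks. Such a team has $g_c^*=\Lambda$, and by (4) it accounts for at most eight coalitions.

By Lemma 5, a random task of scale $s$ has at most $8\cdot24\kappa\,as$ exceptional coalitions in expectation. They earn at most $192\kappa a(1+\ln m)=o(1/W)$ from the tasks for which they are exceptional.

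*The remaining payoff.* Fix a small $S$ and a task for which it is not exceptional. Put

$$R_i=\{\xi\in\Omega:\operatorname{block}(\tau_i,\xi)\cap S=\emptyset\},\qquad F=\sum_{i=1}^su_{\tau_i}(S).$$

If $F\le W$, Lemmas 3 and 6 show that $X_s$ meets $R_1\times\dots\times R_s$. No member of $S$ holds the corresponding skill, so $S$ does not perform the task. The remaining payoff of $S$ is therefore at most

$$\sum_{s=s_0}^ms^{-2}\Pr[F>W],\tag{7}$$

where the probability is over all tasks of scale $s$.

Let $\mu=\mathbb E_\tau u_\tau(S)$. If $\mu=0$, then (7) vanishes. Otherwise, put $\gamma=s\mu/W$, so that $\mathbb EF=\gamma W$.

First consider the scales with $\gamma\le1-\varepsilon$. Pairwise independence and Lemma 6(a) give $\operatorname{Var}F\le\gamma W^{7/6}$. Hence

$$\Pr[F>W]\le\varepsilon^{-2}W^{-5/6}\gamma .$$

Also, $F>W$ implies

$$\sum_{i\ne j}u_{\tau_i}(S)u_{\tau_j}(S)\ge F(F-W^{1/6})\ge W^2/2.$$

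The sum on the left has expectation at most $\gamma^2W^2$, so $\Pr[F>W]\le2\gamma^2$. The geometric mean of the two bounds gives

$$\Pr[F>W]\le\sqrt2\,\varepsilon^{-1}W^{-5/12}\,\gamma^{3/2}.$$

Since $\sum_{1\le s\le W/\mu}s^{-2}(s\mu/W)^{3/2}\le2\mu/W$, these scales contribute $o(1)\,\mu/W$ to (7), uniformly in $S$.

If any scales remain, let $s_1$ be the least of them. Then $s_1\ge s_0$ and $s_1>(1-\varepsilon)W/\mu$. Their contribution is at most

$$\sum_{s\ge s_1}s^{-2}\le\frac1{s_1}+\frac1{s_1^2}\le\Big(1+\frac1{s_0}\Big)\frac{\mu}{(1-\varepsilon)W}.$$

Summing over the small coalitions and applying Lemma 6(c) completes the proof. □

### 3.6. The Approximation Threshold

**THEOREM 2.** *For every $0<\varepsilon_0<1$ there is a constant $C_0$ such that it is NP-hard to approximate $f^*_{IP}$ in skill games within a factor*

$$(1-\varepsilon_0)\ln n\,\ln K,$$

*even when all rewards equal one, $n\le K\le n^{C_0}$ and $T\le n^{C_0}$.*

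*Proof.* Choose $\varepsilon\le\varepsilon_0/20$ with $1/\varepsilon$ a positive integer. Put $B=289/\varepsilon^2$, so that $\Gamma\le1+11\varepsilon$. Given a formula, apply Lemma 2 and construct the game of subsection 3.3 with the least admissible $m$. This takes polynomial time.

Suppose the formula is satisfiable. Give the $a$ disjoint transversals of each $\mathcal P_\tau$ to the $a$ teams of $\tau$. For each $\alpha$ and each arc $e=(z,z')$, give the two disjoint transversals of $\mathcal Q_{\alpha,e}$ to $(\alpha,z)$ and $(\alpha,z')$. The resulting coalitions are disjoint and complete. By Lemma 4,

$$f^*_{IP}\ge(1-o(1))\,a\ln m.$$

If the formula is unsatisfiable, Lemma 7 gives

$$f^*_{IP}\le\Big(\frac{1+11\varepsilon}{1-\varepsilon}+o(1)\Big)\frac aW .$$

By (3), the ratio of these two bounds is at least

$$\frac{(1-o(1))(1-\varepsilon)}{(1+11\varepsilon)(1+2\varepsilon)(1+3\varepsilon)}\ln n\ln K\ \ge\ (1-17\varepsilon-o(1))\ln n\ln K .$$

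Finally, replace each task of scale $s$ by $\lceil m^3/s^2\rceil$ tasks with the same skills and reward one. This leaves $n$ and $K$ unchanged. It multiplies every payoff by a factor between $m^3M^2$ and $(1+1/m)m^3M^2$.

For large $m$ the gap still exceeds $(1-\varepsilon_0)\ln n\ln K$. The numbers of skills and tasks are polynomial in $m$, and $m\le n\le K$ by (3). □

**COROLLARY 1.** *With $N=n+K+T$, coalition structure generation in skill games has a polynomial-time $O(\log^2N)$-approximation. For some constant $c>0$, the ratio $c\log^2N$ is NP-hard to achieve.*

*Proof.* Apply Theorem 1, and Theorem 2 with $\varepsilon_0=1/2$. The hard games satisfy $\ln K\ge\ln n=\Omega(\log N)$. □

## 4. Applications to the Relaxations and to Cooperative Game Theory

### 4.1. The Gaps of the LP and MILP Relaxations

By Theorem 1, the LP bound exceeds $f^*_{IP}$ by a factor of at most $(1+o(1))\ln n\ln K$. Theorem 2 does not by itself show that such a gap occurs, because constraint generation for this LP is NP-hard. The construction, however, gives an unconditional example.

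**THEOREM 3.** *There are a constant $c>0$ and skill games with arbitrarily large $n$ and with $n\le K\le n^{O(1)}$ such that, for every set $\mathcal I$ of at most $n^{\ln n}$ coalitions,*

$$f^*_{LP}\ \ge\ f^*_{MIP}(\mathcal I)\ \ge\ c\,\ln n\,\ln K\cdot f^*_{IP}>0.$$

*Proof.* Use subsection 3.3 with $a=1$ and $\varepsilon=B=1/2$. Let $\mathcal P$ have one vertex and one edge containing it. It is random-like, since only the empty set has load at most $1/2$. Let $\mathcal Q$ be the Fano plane. Every 2-colouring leaves one of its seven lines monochromatic, so it is unsplittable. Lemma 7 gives $f^*_{IP}=O(1/W)$. Also $f^*_{IP}\ge v(\mathcal N)>0$.

Here each team corresponds to a vertex $z$ and has its own copy of $\mathcal P$. Form a random coalition for this team from the single player of that copy, together with an independent uniform line in each copy of $\mathcal Q$ incident with $z$. Any two Fano lines meet, so every outcome is complete for the team. There are at least $7^D$ equally likely outcomes, and outcomes of different teams are distinct.

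Let $x_S$ be the probability of outcome $S$. A player in a copy of $\mathcal P$ is used with total weight one. A player in a copy of $\mathcal Q$ is used with total weight at most $2\cdot3/7$. Thus $x$ is feasible for the LP.

Now set $x_S=0$ for all $S\in\mathcal I$, which makes $x$ feasible for the MILP relaxation. Since $D\ge(\log_2m)^3$ and $n\le m^2$, we have $|\mathcal I|\le7^D/2$ for large $m$. Each team therefore keeps at least half of its weight.

Applying Lemma 4 to a least valuable outcome of each team gives $f^*_{MIP}(\mathcal I)\ge(1/2-o(1))\ln m$. The result follows from (3). □

In these games, the ratio of a packing's payoff to either upper bound is $O(1/(\ln n\ln K))$ even when the packing is optimal. This covers the choice of about $n$ binary variables proposed in [13].

### 4.2. The Cost of Stability

By LP duality, $f^*_{LP}$ is the least total payment to the players under which every coalition $S$ receives at least $v(S)$. Thus $f^*_{LP}/f^*_{IP}$ is the multiplicative form of the cost of stability with coalition structures, studied by Bachrach et al. [2].

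Theorems 1 and 3 show that its worst case over skill games is of order $\ln n\ln K$. The upper bound is achieved by the simple rule of Lemma 1, which pays each task's reward to every holder of its rarest skill.

## 5. Conclusion

Unless P = NP, the approximation threshold for coalition structure generation in skill games is $\ln n\ln K$, with leading constant one. It is attained by derandomising a uniform partition and trying each number of coalitions. The LP relaxation has a worst-case gap of the same order, as does the MILP relaxation with polynomially many binary variables.

Two questions remain open. Our hard games have $K$ equal to a large power of $n$, and we have not determined the leading constant when $K$ is comparable with $n$ or smaller. We have also determined the LP gap only up to a constant factor.

## References

[1] H. Aziz and B. de Keijzer. Complexity of coalition structure generation. In *AAMAS*, 2011. arXiv:1101.1007.

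[2] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe, and J. S. Rosenschein. The cost of stability in coalitional games. In *SAGT*, 2009. arXiv:0907.4385.

[3] Y. Bachrach, R. Meir, K. Jung, and P. Kohli. Coalitional structure generation in skill games. In *AAAI*, 2010.

[4] Y. Bachrach and J. S. Rosenschein. Coalitional skill games. In *AAMAS*, pages 1023–1030, 2008.

[5] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. *SIAM Journal on Computing*, 38(4):1464–1483, 2008.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[7] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.

[8] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, pages 585–594, 2003.

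[9] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[11] N. Linial, M. Luby, M. Saks, and D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica*, 17(2):215–234, 1997.

[12] C.-J. Lu. Improved pseudorandom generators for combinatorial rectangles. *Combinatorica*, 22(3):417–434, 2002.

[13] T.-D. Nguyen. A fast approximation algorithm for solving the complete set packing problem. *European Journal of Operational Research*, 237(1):62–70, 2014.

[14] N. Nisan and A. Ta-Shma. Extracting randomness: A survey and new constructions. *Journal of Computer and System Sciences*, 58(1):148–173, 1999.

[15] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4(2):133–157, 1994.

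[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[17] A. Wigderson and D. Zuckerman. Expanders that beat the eigenvalue bound: Explicit construction and applications. *Combinatorica*, 19(1):125–138, 1999.

[18] Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree. Preprint, arXiv:2612.22610, 2026.
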